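# Generic identification of discrete-time nonlinear systems from the Q functions of deterministic Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Q-learning is called model-free because it never forms a model of the plant. This paper shows that, for undiscounted deterministic systems, the Q functions it computes generically contain one. Take any $C^1$ plant with a coercive, locally Lipschitz utility and a $C^1$ initial law that is globally and locally exponentially stabilizing, and add an arbitrarily small smooth random term to the state cost. Fix any model class that is finitely parametrized in the control, such as all control-affine systems or all neural networks. Almost surely, at every state where the control is effective, the only member of the class that can be consistent with the optimal Q function is the true plant with the true utility. The same holds for the first Q function of policy iteration. For control-affine plants with input gain bounded below and utilities quadratic in the control, a finite-dimensional random perturbation makes the reconstruction Hölder stable on compact sets, with exponent arbitrarily close to one and explicit constants. For the unperturbed quadratic utility and generic analytic data, one Q function determines a control-affine plant. If no form of the plant is known, then in dimension $n\ge2$ the first $n$ iterative Q functions determine it near the origin, and the first $n-1$ do not.

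**Keywords** adaptive dynamic programming, Q-learning, policy iteration, identifiability, value equivalence, neural networks, nonlinear systems

## 1 Introduction

Adaptive dynamic programming (ADP) methods are commonly divided into those that first identify the plant and those that do not. Q-learning [1] is the standard method of the second kind. Wei and Liu [2] developed a policy iteration version for discrete-time deterministic nonlinear systems, building on [3]. Convergence and stability of such iterations were studied further in [4,5]. To explain why no model is needed, the authors of [2] observe that a Q function carries information about both the system and the utility. They do not ask how much.

The answer decides whether the two kinds of method learn different things. One expects a Q function to keep only a small part of the model, because it sees the next state through a single scalar, its value. This expectation underlies the value equivalence principle [6], under which a model need only reproduce the relevant Bellman updates. The information in the sequence of policy iteration values is also a subject of representation learning [7].

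Several converse results are known. For linear systems, data that determine the optimal regulator determine the plant, apart from a degenerate case [8], and the role of identification in policy iteration is examined in [9]. Adamczyk [10] recovers deterministic transitions from one value function that separates states. A continuous function on $\mathbb R^n$ never does so when $n\ge2$. Richens et al. [11] extract models from agents that can achieve many goals. The closest work is that of Letcher et al. [12], who invert the Bellman equation for goal-conditioned values. For deterministic systems on an open subset of $\mathbb R^n$, they show under analyticity assumptions that $2n+1$ generic Gaussian goals suffice. These results leave open the situation of [2], which has a nonlinear plant, a continuous state space and only one task.

This paper treats that situation. First, we show that for almost every small smooth perturbation of the state cost, a single Q function excludes all false models of a prescribed finitely parametrized class, wherever the control is effective (Theorem 1). The result is global, and the value function need not be differentiable. Second, we prove a quantitative form for control-affine models (Theorem 2). Third, we keep the quadratic utility of [2] and consider generic analytic plants. One Q function suffices among control-affine plants (Theorem 3). Among all plants analytic near the origin, exactly $n$ iterations are needed when $n\ge2$ (Theorem 4). Finally, a control-affine plant is reconstructed from an inexact critic network, with no further data (Theorem 5).

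The main tool is an anti-concentration bound for the optimal value function (Lemma 2). It is in the spirit of the isolation lemma and its use in smoothed analysis [13,14], and it relies on the strict decrease of the value along undiscounted deterministic trajectories. The parameter counting follows embedding theory [15–17]. Subsection 3.3 uses Al'brekht's power series method [18] and Hewer's iteration [19].

## 2 Problem formulation

Consider the system and performance index

$$x_{k+1}=F(x_k,u_k),\qquad J=\sum_{k=0}^\infty U(x_k,u_k),\tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The maximum norm is denoted by $\|\cdot\|$. The plant is *control-affine* if $F(x,u)=f(x)+g(x)u$.

**Assumption 1.** The map $F$ is $C^1$ and $F(0,0)=0$. The utility is locally Lipschitz, $U(0,0)=0$, and $U(x,u)\ge\alpha(\|x\|+\|u\|)$ for some $\alpha$ of class $\mathcal K_\infty$. A $C^1$ law $v_0$ with $v_0(0)=0$ makes the origin globally asymptotically stable. The matrix $A_0=A+BK_0$ is Schur, where $[A\ B]=DF(0,0)$ and $K_0=Dv_0(0)$.

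Assumption 1 holds throughout. Let $V_i$ be the cost of the law $v_i$. The algorithm of [2] is

$$Q_i(x,u)=U(x,u)+V_i(F(x,u)),\qquad v_{i+1}(x)\in\arg\min_uQ_i(x,u).\tag{2}$$

Whenever iterates with $i\ge1$ are mentioned, we suppose that these minima are attained. Put $TW(x)=\inf_u\{U(x,u)+W(F(x,u))\}$. Then $TV_i\le V_i$, and summation along the trajectories of $v_{i+1}$ gives $V_{i+1}\le TV_i$. Hence

$$J^*\le V_i\le T^iV_0\le V_0,\tag{3}$$

where $J^*$ is the optimal cost. Optimal control sequences exist, because the sublevel sets of $J$ are compact in the product topology. The optimal Q function is $Q^*=U+J^*\circ F$.

We write $(Q,V)$ for either $(Q_0,V_0)$ or $(Q^*,J^*)$. In both cases $V$ is read from $Q$ without a model, since $V_0(x)=Q_0(x,v_0(x))$ and $J^*(x)=\min_uQ^*(x,u)$.

**Definition 1.** A *local model* is a pair of maps $\Phi:\mathbb R^m\to\mathbb R^n$ and $\Psi:\mathbb R^m\to\mathbb R$. It is *consistent with $Q$ at $x$* if

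$$Q(x,u)=\Psi(u)+V(\Phi(u))\quad\text{for all }u.\tag{4}$$

A class of local models is *finitely parametrized* if it is a countable union of families $\{(\Phi(w,\cdot),\Psi(w,\cdot)):w\in\mathbb R^\ell\}$ with $\Phi,\Psi$ locally Lipschitz. The dimension $\ell$ may depend on the family.

Polynomials in $u$ of all degrees form such a class. So do tanh or ReLU networks of all widths and depths. The model may be chosen separately at each state, so its dependence on $x$ is unrestricted.

A state $x$ is called *actuated* if $F(x,\cdot)$ is constant on no nonempty open set. For a control-affine plant this means $g(x)\ne0$. The true pair $(F(x,\cdot),U(x,\cdot))$ always satisfies (4). The problem is whether another pair can.

## 3 Determination of the plant by its Q functions

Some genericity is necessary, as Section 5 will show. We first perturb the state cost and keep the plant arbitrary. We then keep the cost quadratic and let the plant be generic.

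### 3.1 Derivation of the anti-concentration bound

Let $\mathcal P$ be the set of nonnegative 1-Lipschitz functions $p$ on $\mathbb R^n$ with $p(0)=0$.

**Lemma 1.** For every $R>0$ there is $L\ge1$ such that, for every $p\in\mathcal P$, the functions $V_0$ and $J^*$ of the utility $U(x,u)+p(x)$ are $L$-Lipschitz on $\{\|y\|\le3R\}$.

*Proof.* Choose a norm in which $A_0$ is a strict contraction. Under $v_0$, the given cube enters in finitely many steps a ball about the origin on which the closed loop is a strict contraction. Two trajectories therefore satisfy $\|y_k-y'_k\|\le C\gamma^k\|y_0-y_0'\|$ with $\gamma<1$. Summation proves the claim for $V_0$. It also gives $J^*\le V_0\le c$ on the cube, with $c$ independent of $p$.

Let $(y_k,u_k)$ be optimal from a point of the cube. From a nearby point apply $u'_k=u_k+K_0e_k$, where $e_k=y'_k-y_k$. Then

$$e_{k+1}=F(y_k+e_k,u_k+K_0e_k)-F(y_k,u_k).$$

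For small $e_k$, this is a uniform strict contraction whenever $(y_k,u_k)$ lies in a fixed small neighborhood of the origin. Since $\sum_k\alpha(\|y_k\|+\|u_k\|)\le c$, the trajectory stays in a fixed compact set and is outside that neighborhood a bounded number of times. Each such step expands the error by a bounded factor.

Thus $\|e_k\|\le C\gamma^k\|e_0\|$ for all sufficiently small $e_0$, with new constants independent of $p$ and $y_0$. Comparing costs and exchanging the two points gives a uniform local Lipschitz bound for $J^*$. The cube is convex, so the bound holds on all of it. ∎

We now construct the perturbations. For $h>0$, the *cubes of scale $h$* are the sets

$$c+h(0,1)^n,\qquad c\in h\Big(\mathbb Z^n+\frac j{n+1}(1,\dots,1)\Big),\quad j=0,\dots,n.$$

The *core* of a cube is $c+h[\tau,1-\tau]^n$, where $\tau=1/(2n+2)$. Every point lies in at most $n+1$ cubes. It lies in at least one core, because each coordinate rules out at most one $j$. These shifted grids are classical in dimension theory, cf. [20].

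Let $\varphi_1:\mathbb R\to[0,1]$ be smooth, compactly supported in $(0,1)$ and equal to one on $[\tau,1-\tau]$, with $|\varphi_1'|\le2/\tau$. Put $z=(x-c)/h$ and $\varphi(z)=\prod_l\varphi_1(z_l)$. The *features* of the cube are the functions

$$h\varphi(z),\quad h\varphi(z)z_1,\quad\dots,\quad h\varphi(z)z_n.$$

Each is $(2n+1)^2$-Lipschitz in $x$. If $y$ is in the core and $y'$ is arbitrary, one of these features $\psi$ satisfies

$$|\psi(y)-\psi(y')|\ge\tfrac12\min\{h,\|y-y'\|\}.\tag{5}$$

Indeed, if $y'$ is outside the cube, the first feature differs by $h$. Otherwise $|y_l-y'_l|\le h|z_l-\varphi(z')z'_l|+h(1-\varphi(z'))$, which is a sum of two feature differences.

Given features $\psi_s$ and weights $\omega_s>0$, set

$$p_\theta(x)=\sum_s\omega_s\theta_s\psi_s(x),\qquad U_\theta(x,u)=U(x,u)+p_\theta(x),\tag{6}$$

where the $\theta_s$ are independent and uniform on $[0,1]$. For $0<h<\rho\le R$, let $\mathcal S(h,\rho,R)$ be the finite set of features of the cubes of scale $h$ whose cores meet $\{\rho\le\|y\|\le2R\}$. Two versions of (6) will be used.

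* The *single-scale perturbation* uses $\mathcal S(h,\rho,R)$, with all weights equal to $\sigma/(4(n+1)^4)$, where $0<\sigma\le1$. It is smooth and $\sigma$-Lipschitz, and it vanishes near the origin.
* A *full perturbation* uses all features of all cubes of scales $2^{-1},2^{-2},\dots$ whose closures miss the origin. The weights decrease fast enough that the series converges in every $C^k$ norm and is 1-Lipschitz. Scaling the weights makes it arbitrarily small. It does not depend on the plant or on the model class.

In both cases $p_\theta\in\mathcal P$. Until the end of Subsection 3.2, $Q$ and $V=V_\theta$ refer to the utility $U_\theta$. The value $V_\theta(y)$ is upper semicontinuous in $\theta$, hence measurable. This is because the infimum defining $J^*$ can be restricted to control sequences that eventually follow $v_0$, and their costs are continuous in $\theta$.

**Lemma 2.** Let $0<h<\rho\le R$ and $Lh<\alpha(\rho)$, with $L$ from Lemma 1. Suppose that all features of $\mathcal S(h,\rho,R)$ occur in (6) with weights at least $\omega$. Let $(y_j,y'_j)$, $j=1,\dots,M$, be pairs of points in $\{\rho\le\|y\|\le2R\}$ with $\|y_j-y'_j\|\ge\delta>0$. Suppose that points from different pairs are more than $h$ apart. Then for all real $d_1,\dots,d_M$ and all $\varepsilon>0$,

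$$\mathbb P\big(|V_\theta(y_j)-V_\theta(y'_j)-d_j|\le\varepsilon\text{ for all }j\big)\le\left(\frac{8M\varepsilon}{\omega\min\{h,\delta\}}\right)^M.\tag{7}$$

*Proof.* The argument has three steps.

(1) *Fix the order of the values.* Choose a point $z_j\in\{y_j,y_j'\}$ in each pair, and an ordering of the pairs. There are $2^MM!\le(2M)^M$ choices. After relabeling, let $\mathcal E$ be the part of the event in (7) on which $z_j$ has the larger value in its pair and

$$V_\theta(z_1)\le\dots\le V_\theta(z_M).$$

These sets cover the event. Let $D_j$ be a cube of scale $h$ whose core contains $z_j$. It contains no point of another pair, so the $D_j$ are distinct. By (5), $D_j$ has a feature $\psi_{s_j}$ with

$$\omega_{s_j}|\psi_{s_j}(y_j)-\psi_{s_j}(y_j')|\ge\kappa:=\tfrac12\omega\min\{h,\delta\}.\tag{8}$$

(2) *Show that trajectories avoid the later cubes.* Let $\theta\in\mathcal E$ and $x_0\in\{y_j,y_j'\}$. Let $(x_k)$ be a trajectory realizing $V_\theta(x_0)$, namely the trajectory of $v_0$ or an optimal one. For $k\ge1$ and $l\ge j$,

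$$V_\theta(x_k)\le V_\theta(x_0)-\alpha(\rho)<V_\theta(z_l)-Lh\le\inf_{D_l}V_\theta.$$

Thus the trajectory never meets $D_{j+1},\dots,D_M$, and it can meet $D_j$ only at time zero.

(3) *Confine the coefficients one at a time.* Let $\theta,\tilde\theta\in\mathcal E$ agree in all coordinates except possibly $s_j,\dots,s_M$. Evaluate the trajectory of step (2) under the utility $U_{\tilde\theta}$. This gives

$$V_{\tilde\theta}(x_0)\le V_\theta(x_0)+(\tilde\theta_{s_j}-\theta_{s_j})\omega_{s_j}\psi_{s_j}(x_0).$$

Exchanging $\theta$ and $\tilde\theta$ shows that equality holds. Subtract the equalities for $x_0=y_j$ and $x_0=y_j'$. By (8) and the definition of $\mathcal E$, we get $|\tilde\theta_{s_j}-\theta_{s_j}|\le2\varepsilon/\kappa$.

Now fix all coordinates other than $s_1,\dots,s_M$. On $\mathcal E$, the coordinate $\theta_{s_1}$ lies in an interval of length $2\varepsilon/\kappa$. Once it is fixed, the same is true of $\theta_{s_2}$, and so on. Fubini's theorem gives $\mathbb P(\mathcal E)\le(2\varepsilon/\kappa)^M$. Summing over the choices in step (1) proves (7). ∎

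### 3.2 Properties of a single Q function

**Theorem 1.** Let Assumption 1 hold, let $p_\theta$ be a full perturbation, and let $\mathcal M$ be a finitely parametrized class that does not depend on $\theta$. Almost surely, the following holds for both $Q=Q_0$ and $Q=Q^*$, simultaneously at all actuated states $x\in\mathbb R^n$. If $(\Phi,\Psi)\in\mathcal M$ is consistent with $Q$ at $x$, then

$$\Phi=F(x,\cdot),\qquad\Psi=U_\theta(x,\cdot).$$

*Proof.* (1) *Exclude overdetermined systems.* Let $\xi_j,\xi'_j:\mathbb R^b\to\mathbb R^n$ and $d_j:\mathbb R^b\to\mathbb R$ be locally Lipschitz, for $j=1,\dots,M$ with $M>b$. We claim that, almost surely, the system

$$V_\theta(\xi_j(\zeta))-V_\theta(\xi'_j(\zeta))=d_j(\zeta),\qquad j=1,\dots,M,\tag{9}$$

has no solution $\zeta$ at which the $2M$ points are distinct and nonzero.

The parameters with this property form an open set, which is a countable union of compact sets. On one such compact set, Lemma 2 applies with common constants $\rho,R,\delta,\omega$ and a small dyadic $h$. Choose an $\varepsilon$-net in it with $O(\varepsilon^{-b})$ points. By Lemma 1, a solution of (9) forces all residuals to be $O(\varepsilon)$ at some net point. This has probability $O(\varepsilon^{M-b})$. Letting $\varepsilon\to0$ proves the claim.

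(2) *List countably many systems.* It suffices to treat one family of $\mathcal M$, with parameter $w\in\mathbb R^\ell$. Put $\zeta=(x,w,c)\in\mathbb R^{n+\ell+1}$, $M=n+\ell+2$, and $d(\zeta,u)=\Psi(w,u)-U(x,u)-c$. With $c=p_\theta(x)$, consistency reads

$$V_\theta(F(x,u))-V_\theta(\Phi(w,u))=d(\zeta,u)\quad\text{for all }u.\tag{10}$$

For each choice of $u_j,u'_j\in\mathbb Q^m$, $j=1,\dots,M$, apply step (1) to the two systems

$$V_\theta(F(x,u_j))-V_\theta(\Phi(w,u_j))=d(\zeta,u_j),\tag{11}$$

$$V_\theta(F(x,u_j))-V_\theta(F(x,u'_j))=d(\zeta,u_j)-d(\zeta,u'_j).\tag{12}$$

Take $\theta$ outside the countable union of the resulting null sets.

(3) *Show that a false model would solve one of them.* Suppose that (10) holds at an actuated $x$ and that the open set $O=\{u:\Phi(w,u)\ne F(x,u)\}$ is nonempty.

If $\Phi(w,\cdot)$ is constant on no nonempty open subset of $O$, then under either map the preimage of a point is closed and nowhere dense in $O$. We can therefore choose rational $u_1,\dots,u_M\in O$ in succession so that all $2M$ images are distinct and nonzero. This gives an excluded solution of (11).

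Otherwise $\Phi(w,\cdot)$ is constant on a nonempty open set. Choose there $2M$ rational controls whose images under $F(x,\cdot)$ are distinct and nonzero. Subtracting instances of (10) gives an excluded solution of (12).

Hence $\Phi(w,\cdot)=F(x,\cdot)$, and (4) then gives $\Psi(w,\cdot)=U_\theta(x,\cdot)$. ∎

**Corollary 1.** In the setting of Theorem 1, let $F$ be control-affine with $g(x)\ne0$ for all $x$, and let $U$ be polynomial in $u$. Almost surely, no other pair consisting of a control-affine plant and a nonnegative utility polynomial in $u$ has the same $Q^*$. No other such pair has the same $Q_0$ under the law $v_0$.

*Proof.* Such a pair has the same $V$, so its Bellman equation is (4). Apply Theorem 1 to the polynomial class. ∎

Under these hypotheses, the first policy evaluation already determines the optimal Q function of every other task. Moreover, data that determine $Q$ within this class also determine the plant.

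The next theorem shows that the information survives small errors. For $0<\beta\le R$, let

$$\mathcal L=\{(a,b)\in\mathbb R^n\times\mathbb R^n:\|a\|\le R,\ \beta\le\|b\|\le R\}.$$

Fix an integer $M>4n+4$ and $\sigma\in(0,1]$, take $L$ from Lemma 1, and put

$$\rho=\frac\beta{32},\quad h=\min\Big\{\frac\rho M,\frac{\alpha(\rho)}{2L}\Big\},\quad\nu=1-\frac{4n+4}M,\quad\Gamma=\frac{10^4M(n+1)^4LR}{\sigma h}.\tag{13}$$

Let $t_j=j/(8M)$ for $j=0,\dots,8M$.

**Theorem 2.** Let Assumption 1 hold, let $p_\theta$ be the single-scale perturbation with these parameters, and let $V$ be $V_0$ or $J^*$. For every $\lambda\ge1$, the following holds with probability at least $1-\lambda^{-M}$. For all $(a,b),(a',b')\in\mathcal L$ and all polynomials $d$ of degree at most two,

$$\max\{\|a-a'\|,\|b-b'\|\}\le\lambda\Gamma R\Big(\frac{\mathrm{res}}{LR}\Big)^\nu,\tag{14}$$

where $\mathrm{res}=\max_j|V(a+t_jb)-V(a'+t_jb')-d(t_j)|$.

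*Proof.* Denote the left side of (14) by $\mathrm{dist}$.

(1) *Bound the probability for one pair of lines.* If $\max\{\|a\|,\|b\|\}\ge\delta$, then $\|a+t_jb\|<\delta/32$ for at most $M$ indices. Indeed, if $\|b\|<\delta/2$ there are none, and otherwise any two such nodes are less than $1/8$ apart.

Suppose $\mathrm{dist}\ge\delta>0$, and put $y_j=a+t_jb$ and $y'_j=a'+t_jb'$. Apply the observation to both lines and to their difference. More than $5M$ indices satisfy $\|y_j\|,\|y_j'\|\ge\rho$ and $\|y_j-y'_j\|\ge\delta/32$.

Points on the same line are at least $4h$ apart. Hence each pair comes within distance $h$ of at most two other pairs, and a greedy selection yields $M$ pairs as required in Lemma 2. Since $\delta\le2R$ and $h\le R/16$, we have $\min\{h,\delta/32\}\ge h\delta/(2R)$. For fixed $d$, (7) gives

$$\mathbb P(\mathrm{res}\le\varepsilon)\le\Big(\frac{64M(n+1)^4R\,\varepsilon}{\sigma h\delta}\Big)^M.\tag{15}$$

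(2) *Pass to all pairs of lines.* For $r\in\{2^{-1},2^{-2},\dots\}$, put $\delta_r=\lambda\Gamma Rr^\nu/2$. Call $r$ *bad* if some choice of lines and $d$ has $\mathrm{res}\le LRr$ and $\mathrm{dist}\ge\delta_r$. For such a choice, $|d(t)|\le5LR$ at $t=0,\frac12,1$.

Describe a choice by the $4n$ coordinates of the lines and these three values of $d$. Divide their ranges into intervals of length $Rr$ and $LRr$, respectively. There are at most $(10/r)^{4n+3}$ cells. In every cell that contains a choice with both lines in $\mathcal L$ and $\mathrm{dist}\ge\delta_r$, fix one such representative.

Within a cell, each sample point moves by at most $2Rr$. By quadratic interpolation, $d$ changes on $[0,1]$ by at most $\frac54LRr$. So if $r$ is bad, some representative has $\mathrm{res}\le7LRr$. From (13) and (15),

$$\mathbb P(r\text{ is bad})\le\Big(\frac{10}r\Big)^{4n+3}\Big(\frac{r^{1-\nu}}{10\lambda}\Big)^M\le\lambda^{-M}r.$$

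(3) *Sum over the scales.* With probability at least $1-\lambda^{-M}$, no $r$ is bad. If $0<\mathrm{res}\le LR/2$, choose $r$ with $r/2<\mathrm{res}/(LR)\le r$. Then $\mathrm{dist}<\delta_r$, which implies (14). If $\mathrm{res}=0$, let $r\to0$. If $\mathrm{res}>LR/2$, the right side of (14) exceeds $2R$. ∎

The constant $\Gamma$ is polynomially bounded in $n$, $M$, $L$, $R$, $1/\beta$, $1/\sigma$ and $1/\alpha(\rho)$. For any fixed exponent $\nu<1$, the number of nodes is $O(n)$. This order is optimal. By (14), the map $(a,b,d)\mapsto(V(a+t_jb)+d(t_j))_j$ is injective, and invariance of domain then requires at least $2n+3$ nodes.

### 3.3 Properties under the quadratic utility

In this subsection $U=x^{\mathsf T}x+u^{\mathsf T}u$, with no perturbation, and $F$ and $v_0$ are analytic near the origin. The homogeneous part of degree $d$ of a function $W$ is denoted by $W^{[d]}$. *Generic* means outside a Lebesgue null set of the indicated Taylor coefficients at the origin.

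**Lemma 3.** The functions $V_i$, $v_i$, $J^*$ and the optimal law are analytic near the origin. Write $V_i^{[2]}=x^{\mathsf T}P_ix$, $K_i=Dv_i(0)$, $A_i=A+BK_i$ and $S_i=I+B^{\mathsf T}P_iB$. Then $A_i$ is Schur, and

$$P_i=I+K_i^{\mathsf T}K_i+A_i^{\mathsf T}P_iA_i,\qquad K_{i+1}=-S_i^{-1}B^{\mathsf T}P_iA=-B^{\mathsf T}P_iA_{i+1}.\tag{16}$$

*Proof.* Suppose that $v_i$ is analytic near the origin and $A_i$ is Schur. The closed loop contracts a small complex ball, on which the cost series converges uniformly. Thus $V_i$ is analytic. Since $Q_i(x,u)\ge u^{\mathsf T}u$, the minimizers in (2) tend to zero with $x$. As $S_i>0$, the implicit function theorem makes the minimizer unique and analytic, and gives (16). The inequality $P_i\ge I+A_{i+1}^{\mathsf T}P_iA_{i+1}$ shows that $A_{i+1}$ is Schur.

For $J^*$, write $u_k=K_0x_k+w_k$. By the analytic implicit function theorem in $\ell^2$, the trajectory and its cost are analytic in $(x_0,w)$ near zero. The Hessian of the cost in $w$ is coercive there. An optimal trajectory has squared $\ell^2$ norm at most $V_0(x_0)$, so it lies in this neighborhood for small $x_0$. A second use of the implicit function theorem gives the claim. ∎

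**Theorem 3.** Let $F=f+gu$, and let the coefficients of $f,g,v_0$ up to order $2n+1$ be generic. Let $Q$ be $Q_0$ or $Q^*$. If a continuous control-affine map $F'=f'+g'u$ satisfies $Q=U+V\circ F'$, then $F'=F$ near the origin. If both maps are analytic everywhere, they agree everywhere.

*Proof.* (1) *Show that the coefficients of $V$ are generic.* Fix $g$, $v_0$ and $A$, where we may assume that $A$ and $A_0$ are invertible and $b=Be_1\ne0$. Let $V^{[2]}=x^{\mathsf T}Px$. The corresponding closed-loop matrix $\bar A$ is $A_0$ or $(I+BB^{\mathsf T}P)^{-1}A$. It is invertible and Schur. For $d\ge3$, the Bellman equation gives

$$V^{[d]}(x)-V^{[d]}(\bar Ax)=2(\bar Ax)^{\mathsf T}Pf^{[d-1]}(x)+r_d(x),\tag{17}$$

where $r_d$ depends polynomially on the coefficients of $f^{[2]},\dots,f^{[d-2]}$. For $J^*$, the term of degree $d-1$ of the optimal law does not appear, because the linear part of that law minimizes the quadratic part of $Q^*$.

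The left side of (17) is an invertible linear function of $V^{[d]}$. The first term on the right ranges over all forms of degree $d$. Hence the map from $(f^{[2]},\dots,f^{[2n+1]})$ to $(V^{[3]},\dots,V^{[2n+2]})$ is a submersion, and preimages of null sets are null.

(2) *Establish two generic properties.* The first is that the equations

$$V^{[d]}(b')=V^{[d]}(b),\qquad d=3,\dots,n+3,$$

force $b'=b$. For $b'\ne\pm b$ they impose $n+1$ independent linear conditions on $V$, while $b'$ has $n$ coordinates. The exceptional coefficients thus form a semialgebraic set of positive codimension. The case $b'=-b$ requires $V^{[3]}(b)=0$.

For the second, let $\Xi(a,c)\in\mathbb R^{2n}$ list the coefficients of $t,\dots,t^{2n}$ in $V(a+tc)$. We require $D\Xi(0,b)$ to be invertible. It sends $(\dot a,\dot c)$ to the corresponding coefficients of

$$(\dot a+t\dot c)^{\mathsf T}\sum_{d\ge2}t^{d-1}\nabla V^{[d]}(b).$$

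Here $\nabla V^{[2]}(b)\ne0$, and the other gradients can be prescribed freely. Take those with $d=2,4,\dots,2n$ to form a basis and those with odd $d$ to vanish. Then the odd powers of $t$ determine $\dot a$, and the even powers determine $\dot c$. So $\det D\Xi(0,b)$ is a nonzero polynomial in the coefficients of $V$. By step (1) and Fubini's theorem, both properties are generic.

(3) *Identify the plant.* We have $V\circ F'=V\circ F$. Positivity of $V$ gives $f'(0)=0$. The identity $V(tg'(0)e_1)=V(tb)$ then gives $g'(0)e_1=b$. For small $(x,u)$, replace $u$ by $u+te_1$ and expand in $t$ to obtain

$$\Xi(F'(x,u),g'(x)e_1)=\Xi(F(x,u),g(x)e_1).$$

Both arguments are near $(0,b)$, where $\Xi$ is injective. The last assertion follows by analytic continuation. ∎

When nothing is known about how the control enters, several iterates are needed. Their number is exactly the state dimension.

**Theorem 4.** Let $n\ge2$.

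(a) Let the coefficients of $F$ and $v_0$ up to order two be generic. If $F'$ is analytic near the origin and satisfies $Q_i=U+V_i\circ F'$ there for $i=0,\dots,n-1$, then $F'=F$ near the origin.

(b) Whenever $[A\ B]$ has rank $n$, there is a plant $F'$, analytic near the origin and different from $F$ in every neighborhood of it, for which (2) started at $v_0$ generates the same $Q_0,\dots,Q_{n-2}$.

*Proof.* Put $G=[A\ B]$ and consider the following conditions.

* (C1) $G$ has rank $n$.
* (C2) The polynomial $\det[P_0y,\dots,P_{n-1}y]$ is not identically zero.
* (C3) $P_1^{-1}P_0$ has simple eigenvalues, and $V_0^{[3]}(y)\ne\mu V_1^{[3]}(y)$ whenever $P_0y=\mu P_1y$ with $y\ne0$.

(1) *Show that the conditions imply uniqueness.* We have $V_i\circ F'=V_i\circ F$, and hence $F'(0,0)=0$. With $G'=DF'(0,0)$, the quadratic terms give $G'^{\mathsf T}P_iG'=G^{\mathsf T}P_iG$. Thus $G$ and $G'$ have the same kernel. By (C1), $G'=HG$ for a matrix $H$ with $H^{\mathsf T}P_iH=P_i$.

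This $H$ commutes with $P_1^{-1}P_0$, whose eigenvalues are real and simple. So $Hy=\pm y$ for each eigenvector $y$. Suppose $Hy=-y$, and choose $z$ with $Gz=y$. The cubic terms at $z$ give

$$V_i^{[3]}(y)=-y^{\mathsf T}P_i\big(F^{[2]}(z)+F'^{[2]}(z)\big),\qquad i=0,1.$$

Then $V_0^{[3]}(y)=\mu V_1^{[3]}(y)$, contrary to (C3). Therefore $H=I$.

If $F'-F$ has a lowest nonzero homogeneous part $Z$, its degree $d$ is at least two. The terms of degree $d+1$ in $V_i\circ F'-V_i\circ F$ give $(Gz)^{\mathsf T}P_iZ(z)=0$ for $i=0,\dots,n-1$. By (C1) and (C2), $Z$ vanishes on a dense set. This contradiction proves $F'=F$ near the origin.

(2) *Reduce genericity to examples.* The matrices $P_i$ and the forms $V_0^{[3]},V_1^{[3]}$ are rational functions of the coefficients up to order two, and are regular wherever $A_0$ is Schur. Failure of (C1), of (C2), or of simplicity of the eigenvalues is an algebraic condition. Failure of the rest of (C3) gives a solution in $\mathbb{CP}^1\times\mathbb{CP}^{n-1}$ of

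$$\mu_0P_0y=\mu_1P_1y,\qquad\mu_0V_0^{[3]}(y)=\mu_1V_1^{[3]}(y).\tag{18}$$

By elimination theory, solvability of (18) is also an algebraic condition. It therefore suffices to avoid each algebraic condition at one parameter point. This is clear for (C1). For the others we may take $m=1$, since further inputs can be given zero coefficients.

For (C3), take $F(x,u)=(x_2,\dots,x_n,0)^{\mathsf T}$ and $v_0(x)=x_1+x_1^2$. Then $v_1=0$ and

$$V_0=\sum_j\big(jx_j^2+(x_j+x_j^2)^2\big),\qquad V_1=\sum_jjx_j^2.$$

The eigenvalues $(j+1)/j$ are distinct, with eigenvectors $e_j$. Since $V_0^{[3]}(e_j)=2$ and $V_1^{[3]}=0$, system (18) has no solution.

(3) *Verify (C2) at one point.* Put $\Delta_i=K_i-K_{i+1}$ and $E_i=P_i-P_{i+1}$. From (16),

$$E_i=A_{i+1}^{\mathsf T}E_iA_{i+1}+\Delta_i^{\mathsf T}S_i\Delta_i,\qquad\Delta_{i+1}=-S_{i+1}^{-1}B^{\mathsf T}E_iA_{i+1}.\tag{19}$$

Take $B=(1,\dots,1)^{\mathsf T}$, $\Lambda=\operatorname{diag}(1,\dots,n)$, $A=s(I+BB^{\mathsf T})\Lambda$ and $K_0=0$, and let $s\downarrow0$. Then $P_i=I+O(s^2)$ and $A_{i+1}=s\Lambda+O(s^3)$.

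Let $w_i=\Lambda^{i+1}B$. We claim that $\Delta_i=\gamma_i(s)(w_i^{\mathsf T}+o(1))$ with $\gamma_i(s)\ne0$. This holds for $i=0$ with $\gamma_0=s$. If it holds for $i$, then (19) yields

$$E_i=(n+1)\gamma_i^2\big(w_iw_i^{\mathsf T}+o(1)\big),\qquad\Delta_{i+1}=-s\gamma_i^2(B^{\mathsf T}w_i)\big(w_{i+1}^{\mathsf T}+o(1)\big).$$

Since $B^{\mathsf T}w_i>0$, the claim follows. At $y=B$, the determinant in (C2) equals $\pm\det[P_0B,E_0B,\dots,E_{n-2}B]$. After its columns are divided by nonzero scalars, it tends to the Vandermonde determinant $\det[B,\Lambda B,\dots,\Lambda^{n-1}B]\ne0$. This proves (a).

(4) *Construct the plant in (b).* The $n-1$ linear equations $\nabla V_i^{\mathsf T}X=0$, $i=0,\dots,n-2$, have a nonzero solution $X$ over the integral domain of analytic germs. Multiply $X(y)$ by $y^{\mathsf T}y$ and by a smooth cutoff that has small support and equals one near the origin. Let $\phi$ be the time-one flow of the resulting field.

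The map $\phi$ preserves $V_0,\dots,V_{n-2}$ everywhere. It is analytic near the origin and tangent to the identity. Its germ is not the identity, because $\phi-\mathrm{id}$ has the same lowest-order term as the field. Since $F$ is a submersion at the origin, $F'=\phi\circ F$ has a different germ from $F$.

For $i\le n-2$ we have $V_i(x)=U(x,v_i(x))+V_i(F'(x,v_i(x)))$. Along a trajectory of $F'$ under $v_i$, the utilities are therefore summable. Hence $x_k\to0$ and $V_i(x_k)\to0$, so $V_i$ is the cost of $v_i$ for $F'$. By induction, with the same choice of minimizers, (2) produces the same $Q_0,\dots,Q_{n-2}$. ∎

## 4 Reconstruction of the plant from the critic network

We return to the single-scale perturbation of Theorem 2. Let $F=f+gu$, and let $U$ be a polynomial of degree at most two in $u$. Let $\mathcal K$ be a compact set of state–control pairs, and let $e\in\mathbb R^m$ satisfy $(F(x,u),g(x)e)\in\mathcal L$ on $\mathcal K$.

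### 4.1 The critic network

On $\{\|y\|\le2R\}$ we have $V\le2LR$. Hence $v_0$ and the optimal controls are bounded there by $R'=\alpha^{-1}(2LR)$. Let $\mathcal D$ consist of the points $(x,u+t_je)$ with $(x,u)\in\mathcal K$, together with all $(y,u')$ such that $\|y\|\le2R$ and $\|u'\|\le R'$.

Suppose that a critic $\hat Q$ satisfies $|\hat Q-Q|\le\varepsilon$ on $\mathcal D$. Its architecture and training method are arbitrary. Define $\hat V(y)=\hat Q(y,v_0(y))$ when $Q=Q_0$, and $\hat V(y)=\inf_{\|u'\|\le R'}\hat Q(y,u')$ when $Q=Q^*$. Then $|\hat V-V|\le\varepsilon$ on $\{\|y\|\le2R\}$.

### 4.2 The reconstructed model

For $(x,u)\in\mathcal K$, choose $(a,b)\in\mathcal L$ and a polynomial $c$ of degree at most two such that

$$|\hat Q(x,u+t_je)-c(t_j)-\hat V(a+t_jb)|\le2\varepsilon,\qquad j=0,\dots,8M.\tag{20}$$

Set $\hat F(x,u)=a$ and $\hat U(x,u)=\hat Q(x,u)-\hat V(a)$. This rule uses no transition data, and it does not require knowledge of $U$ or $\theta$.

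**Theorem 5.** Under the hypotheses of this section, (20) is feasible. On the event of Theorem 2, for every such critic, every $(x,u)\in\mathcal K$ and every choice in (20),

$$\|\hat F-F\|\le\lambda\Gamma R\Big(\frac{4\varepsilon}{LR}\Big)^\nu,\qquad|\hat U-U_\theta|\le2\varepsilon+L\|\hat F-F\|.\tag{21}$$

Moreover, if critics $\hat Q_i$ satisfy $\sup_{\mathcal D}|\hat Q_i-Q_i|\to0$, then $\varepsilon_i=\sup_{\mathcal D}|\hat Q_i-Q^*|\to0$. On the event of Theorem 2 for $J^*$, the models reconstructed from $\hat Q_i$ with tolerance $\varepsilon_i$ converge to $(F,U_\theta)$ uniformly on $\mathcal K$.

*Proof.* The true values $a=F(x,u)$, $b=g(x)e$ and $c(t)=U_\theta(x,u+te)$ satisfy (20). Comparing any solution of (20) with them gives $\mathrm{res}\le4\varepsilon$. The first bound is then (14). The second follows from $U_\theta=Q-V\circ F$.

For the last part, let $C$ bound $J^*$ on $F(\mathcal D)$. An optimal trajectory from $y\in F(\mathcal D)$ has $\alpha(\|x_k\|)\le C/i$ for some $k<i$. By (3), for all large $i$,

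$$J^*(y)\le V_i(y)\le T^kV_0(y)\le J^*(y)+V_0(x_k)\le J^*(y)+L\alpha^{-1}(C/i).$$

Thus $Q_i\to Q^*$ uniformly on $\mathcal D$, and (21) applies. ∎

## 5 Examples

The two systems simulated in [2], with $U=x^{\mathsf T}x+u^2$, show that genericity cannot be dropped.

### 5.1 Example 1

The discretized spring–mass–damper system is linear, with

$$A=\begin{bmatrix}1&0.1\\-2&0.9\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

Its optimal cost is $x^{\mathsf T}Px$. If $H^{\mathsf T}PH=P$, then $P$ also solves the Riccati equation of $(HA,HB)$, and the two plants have the same $Q^*$. So $Q^*$ is shared by a continuum of linear plants, as the value equivalence principle would suggest.

By Corollary 1, this ambiguity disappears almost surely under an arbitrarily small smooth perturbation of the state cost. The linear-quadratic problem is thus exceptional in how much of the model it discards.

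### 5.2 Example 2

The discretized torsional pendulum is

$$F(x,u)=\begin{bmatrix}x_1+0.1x_2\\-0.49\sin x_1+0.98x_2+0.1u\end{bmatrix}.$$

The law $v_0(x)=4.9\sin x_1-100x_1-19.8x_2$ gives a nilpotent linear closed loop, so Assumption 1 holds. Since $F$ is odd, $J^*$ is even. Hence $Q^*=U+J^*\circ(-F)$, and the false model $-F$ is consistent with $Q^*$.

After a full perturbation, each of $Q_0$ and $Q^*$ almost surely determines the pendulum on the whole plane among control-affine plants. With the single-scale perturbation, Theorem 5 applies on any compact set with $e=1$, $\beta=0.1$ and $R$ large enough. The choice $M=24$ uses 193 probing controls per reconstructed transition, together with evaluations of $\hat V$, and gives $\nu=1/2$.

## 6 Conclusion and future work

For undiscounted deterministic systems satisfying Assumption 1, and for almost every small perturbation of the state cost, one Q function excludes every false model of a finitely parametrized class at all actuated states. For control-affine plants with input gain bounded below and utilities quadratic in the control, a uniformly accurate critic yields an accurate model with high probability. For the quadratic utility and generic analytic plants of unknown form in dimension $n\ge2$, exactly $n$ iterative Q functions determine the plant near the origin. In these settings Q-learning avoids writing down a model, but an accurate run still acquires one.

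These results concern information rather than computation. Problem (20) is nonconvex, and no efficient method for it is given here. The bounds also require accuracy at nonoptimal controls, so they do not cover methods that learn only a control law. Discounted and stochastic problems remain open, since there the value need not decrease along trajectories and the proof of Lemma 2 does not apply.
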